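# The Wang–Swendsen–Kotecký Algorithm in the Ordered Phase: A Parity Dichotomy on High-Dimensional Tori

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Wang–Swendsen–Kotecký cluster algorithm for sampling proper $k$-colorings of the torus $\mathbb Z_L^d$, where $k\ge3$ and $d\ge C_0k^{10}\log^3k$ are fixed. In this range random colorings have long-range order. For even $k$, we prove that the algorithm mixes in polynomial time for all even $L$. For odd $k$, we prove that it needs time $\exp(\Omega(L^{d-1}))$ when $L$ is a multiple of a suitable constant.

## 1 Introduction

A *proper $k$-coloring* gives each vertex of a graph one of $k$ colors so that no edge is monochromatic. The uniform distribution on proper colorings is the anti-ferromagnetic Potts model at zero temperature. It is usually sampled by running a Markov chain, which is *rapidly mixing* if it approaches the uniform distribution in polynomial time from every initial coloring.

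The *Glauber dynamics* recolors one vertex at a time. Jerrum [14] proved that it is rapidly mixing on graphs of maximum degree $\Delta$ when $k>2\Delta$. Vigoda [21] reached $k>\frac{11}6\Delta$ using the *flip dynamics*, which interchanges the two colors on a two-colored cluster of bounded size. After further improvements, including [5, 4], Mizgerd [17] has proved rapid mixing for all $k\ge\Delta+2$.

With few colors the lattice $\mathbb Z^d$ is in the *ordered phase*. Peled and Spinka [18] proved this for

$$k\ge3,\qquad d\ge C_0k^{10}\log^3k, \tag{1}$$

where $C_0$ is an absolute constant. The colors then split into sets of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. One set occupies almost all even vertices and the other almost all odd vertices. A local chain should have great difficulty changing the split, and for $k=3$ this was proved in [9, 8].

The Wang–Swendsen–Kotecký (WSK) algorithm [23] was designed for lattice simulations, and it flips clusters of any size. It is ergodic on every bipartite graph (see [6]), and Vigoda ended his paper by asking how few colors suffice for it to mix rapidly on such graphs. Łuczak and Vigoda [16] constructed special graphs on which it is slow; see [22] for recent upper bounds. We address the question of whether the algorithm overcomes long-range order on the lattice itself. The answer depends on the parity of $k$.

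Throughout, $k$ and $d$ are fixed and satisfy (1), with $C_0$ a sufficiently large absolute constant. The graph is the torus $\mathbb Z_L^d$, with $L\ge4$ even and $n=L^d$ vertices. The theorems hold for both versions of the WSK algorithm defined in Section 3.

**Theorem 1** *If $k$ is even and (1) holds, there is $C=C(k,d)$ such that the WSK algorithm on $\mathbb Z_L^d$ has mixing time at most $n^C$ for every even $L\ge4$.*

**Theorem 2** *If $k$ is odd and (1) holds, there are $c>0$ and an even $L_0$, depending on $k$ and $d$, such that the WSK algorithm on $\mathbb Z_L^d$ has mixing time at least $\exp(cL^{d-1})$ for all large multiples $L$ of $L_0$.*

The large clusters are essential to Theorem 1.

**Theorem 3** *Assume (1). For either parity of $k$, the conclusion of Theorem 2 holds for every chain that preserves the uniform distribution and recolors at most $n/(4d)$ vertices per step. This includes the Glauber and flip dynamics.*

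As far as we know, Theorem 1 gives the first polynomial-time sampler of any kind for colorings in the ordered phase of $\mathbb Z^d$ with $k\ge3$. The analogous theorem for the Swendsen–Wang algorithm on the Ising model [10] rests on representations special to that model. The contour algorithms of [12] need an extreme temperature or activity, and the coloring algorithms of [13] need an expander.

The reason for the dichotomy is as follows. For even $k$, any two splits differ by exchanges of colors. An interface between two ordered regions can therefore be turned into a crack by flipping clusters on one side, and the crack heals by local moves. For odd $k$, flips do not change which sublattice has the larger set of colors.

The main difficulty is that Theorem 1 concerns all initial colorings, about which equilibrium estimates say nothing directly. We develop a surgery that transfers the equilibrium estimates of [18] to any set of colorings that the chain rarely leaves. The block construction follows the style of Pisztora [19], and cutting where there are few bad blocks is reminiscent of the minimal section argument (see [3]). The last step combines the exchange of disagreement clusters [1] with the encoding method of Jerrum and Sinclair [15]. The lower bounds use the chessboard estimate, as Hadas and Peled [11] did for the hard-core model.

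## 2 Background

Let $\Omega$ be the set of proper colorings of the torus and $\mu$ the uniform distribution on it. The *mixing time* is the number of steps needed to come within total variation distance $1/(2e)$ of $\mu$ from every initial state. Constants $C,c>0$ may depend on $k$ and $d$ and may change from line to line.

For nonempty $\mathcal A\subseteq\Omega$, let $\Phi(\mathcal A)$ be the probability that one step from a uniform element of $\mathcal A$ leaves $\mathcal A$. Suppose a symmetric chain has $\Phi(\mathcal A)\ge\Phi_*$ whenever $|\mathcal A|\le|\Omega|/2$. Then its second eigenvalue is at most $1-\Phi_*^2/2$ [15]. If all its eigenvalues are also at least $-1+2/k$, its mixing time is

$$O\big((\Phi_*^{-2}+k)\log|\Omega|\big). \tag{2}$$

Distances and diameters of vertex sets refer to the graph metric. We write $U^{+j}$ for the set of vertices within distance $j$ of $U$, and $U^+=U^{+1}$. A set is *$j$-connected* if it is connected when steps of length at most $j$ are allowed. In a graph of maximum degree $D$, a vertex lies in at most $(eD)^s$ connected sets of size $s$.

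The *hull* of a finite connected subset of $\mathbb Z^d$ is obtained by adding the finite components of its complement. Every axis-parallel line through a point of the hull meets the original set on both sides of that point, or at the point itself. In particular, the two sets have the same diameter.

**Lemma 4** *In any dimension at least two, suppose that all components of $Y^+$ have diameter less than $\rho$. Let $\hat Y$ be the union of their hulls.*

(a) *Every connected subset of $\hat Y$ lies in one hull, and so has diameter less than $\rho$.*

(b) *If a path joins two vertices outside $\hat Y$, they are also joined by a path that avoids $Y$ and stays within distance $\rho+1$ of the first.*

**Proof:** Two hulls that meet or are adjacent are nested, which gives (a). The set of outside neighbors of a maximal hull is 2-connected [20] and is disjoint from $Y^+$. Hence any two of its vertices are joined by a path that avoids $Y$ and stays within distance 2 of the hull. Rerouting around each maximal hull gives (b). ■

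By lifting, the lemma also holds on a torus of side at least $5\rho$.

A *pattern* $P=(A,B)$ is an ordered partition of the colors with $\{|A|,|B|\}=\{\lfloor k/2\rfloor,\lceil k/2\rceil\}$. A vertex *violates* $P$ if it is even with color in $B$, or odd with color in $A$. Let $W_P$ be the set of violating vertices. An edge is a *$P$-defect* if it has an endpoint in $W_P$.

A *domain* is a finite connected set $\Lambda\subset\mathbb Z^d$ with connected complement. Let $\mu_{\Lambda,P}$ be uniform on the proper colorings of $\Lambda$ in which no vertex adjacent to $\Lambda^c$ violates $P$. We extend such a coloring to $\mathbb Z^d$ by independent uniform non-violating colors.

For a box $D$, let $\Lambda(D,P)$ be the set of vertices not joined to $D^c$ by a path of $P$-defects.

**Lemma 5** *Color $D$ uniformly given the colors outside it. Condition on $\Lambda=\Lambda(D,P)$ and on all colors outside $\Lambda$. Then the components $\Lambda'$ of $\Lambda$ are domains, and their colorings are independent with laws $\mu_{\Lambda',P}$.*

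**Proof:** The complement of $\Lambda$ is connected, so each component is a domain. No edge leaving $\Lambda$ is a defect. Hence every proper coloring of $\Lambda$ with no violation next to $\Lambda^c$ is compatible with the outside colors and yields the same set $\Lambda(D,P)$. ■

We need some notation from [18]. Call a vertex *$P$-odd* if it is odd and $|A|\le|B|$, or even and $|A|>|B|$. Put

$$Z_P=\{v: v\text{ is $P$-odd and no neighbor of $v$ violates }P\}^+.$$

Let $Z_*$ consist of the vertices that lie in no $Z_P$, lie in more than one, or are endpoints of an edge leaving some $Z_P$. We use one property of this set:

$$\text{every connected set disjoint from $Z_*$ is disjoint from some }W_P. \tag{3}$$

Indeed, such a set lies in a single $Z_P$, and only the $P$-odd vertices of $Z_P$ can violate $P$. If one does, its color is missing from its neighborhood. Exchanging that color with one from the other part of $P$ shows that the vertex lies in a second set $Z_{P'}$, and hence in $Z_*$.

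The following two estimates are the only facts about the ordered phase that we take from elsewhere.

**Theorem 6 (Peled and Spinka [18, Section 8.1])** *Assume (1). There are $\tau=\tau(k,d)>0$ and an absolute $c_0>0$ such that the following hold under $\mu_{\Lambda,P}$, for every domain $\Lambda$, pattern $P$, finite $V\subset\mathbb Z^d$ and $t\ge1$.*

(a) *The components of $Z_*^{+5}$ that meet $V$ contain at least $t$ vertices of $Z_*$ in total with probability at most $2^{|V|}e^{-\tau t}$.*

(b) *The 2-connected components $U$ of $W_P\cup Z_P^c$ that meet $V$ satisfy $\sum_U(\operatorname{diam}U+2)\ge t$ with probability at most $2^{|V|}e^{-\lambda t}$, where $\lambda=c_0d/(k^3(k+\log d))$.*

## 3 Markov Chain

For a pair $\alpha$ of colors, an *$\alpha$-cluster* is a component of the subgraph induced by the vertices with colors in $\alpha$. To *flip* it is to interchange the two colors on it. The WSK algorithm appears in two forms.

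- *Multi-cluster* [23]: choose $\alpha$ uniformly, and flip each $\alpha$-cluster independently with probability $1/2$.
- *Single-cluster* [21]: choose a vertex $v$ and a color $a$ uniformly. If $a\ne\sigma(v)$, flip the $\{a,\sigma(v)\}$-cluster of $v$.

Both chains are symmetric. The first is an average of projections and the second has holding probability $1/k$, so (2) applies to both.

A *round* is a map on $\Omega$ specified by a pair $\alpha$ and an *anchor* set $S$ of vertices. It flips every $\alpha$-cluster that meets $S$. The $\alpha$-clusters are unchanged as sets, so a round is an involution. Every permutation of the colors is a product of fewer than $k$ rounds.

Suppose $k$ is even. Fix a pattern $P_0=(A_0,B_0)$ and a perfect matching between $A_0$ and $B_0$. The clusters of the $k/2$ matched pairs partition the vertices, and we call them *matched clusters*. Since the torus is bipartite, either all or none of the vertices of a matched cluster violate $P_0$.

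To *repair* a set $U$ is to flip all violating matched clusters that meet it. This takes $k/2$ rounds with anchor $U\cap W_{P_0}$. It removes every violation in $U$ and creates no new violation anywhere.

**Lemma 7** *Let $k$ be even, let $\nu$ be uniform on $\mathcal A\subseteq\Omega$, and suppose $\Phi(\mathcal A)\le\Phi$. Let $U$ be a nonempty set of vertices.*

(a) *If $\phi$ is a product of $s$ rounds, then $\nu(\phi\sigma\notin\mathcal A)\le sk^2n^2\Phi$.*

(b) *The $\nu$-probability that $\sigma$ agrees off $U$ with some coloring in $\Omega\setminus\mathcal A$ is at most $C^{|U|}n^2\Phi$.*

(c) *If an event $E$ has $\mu$-probability at most $q$ given any colors off $U$, then $\nu(E)\le q+C^{|U|}n^2\Phi$.*

**Proof:** (a) The quantity $|\phi(\mathcal A)\setminus\mathcal A|$ is subadditive under composition of bijections, so it suffices to consider one round.

For the single-cluster chain, order the anchor $S$. The round is a product of at most $n$ involutions, one for each $v\in S$, which flips the $\alpha$-cluster of $v$ if $v$ is its first vertex in $S$. Each flip has transition probability at least $1/(nk)$. So each involution moves at most a fraction $nk\Phi$ of $\mathcal A$ out of $\mathcal A$.

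For the multi-cluster chain, consider a class of colorings related by flips of $\alpha$-clusters, and suppose a fraction $f$ of it lies in $\mathcal A$. The round moves at most a fraction $\min(f,1-f)\le2f(1-f)$ of the class out of $\mathcal A$. Summing over classes gives the bound $2\binom k2\Phi$.

(b) Let $\sigma$ and $\sigma'$ agree off $U$, and repair $U^+$ in both. Off $U$, the flipped vertices are exactly those in the violating matched clusters of the graph with $U$ deleted that meet $U^+\setminus U$. This set is the same for both colorings.

The repaired colorings therefore agree off $U$ and have no violations in $U^+$. A vertex of $U$ can now be moved between any two of its non-violating colors by flipping a singleton cluster. So one round for each pair of colors transforms one repaired coloring into the other.

Thus $\sigma'=\phi\sigma$, where $\phi$ is a product of at most $k+k^2$ rounds anchored in $U^+$. There are at most $C^{|U|}$ such products, and we apply (a) to each.

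(c) Partition $\Omega$ according to the colors off $U$. The classes contained in $\mathcal A$ contribute at most $q$, and (b) bounds the contribution of the others. ■

Taking $U$ to be the whole torus in the proof of (b) shows that both chains are irreducible. In proving Theorem 1 we may therefore assume that $L$ is large.

## 4 Analysis

We first define order at a large fixed scale. These definitions apply to both parities of $k$. A vertex $v$ is *$P$-regular*, for $P=(A,B)$, if:

- the set of colors on its neighbors is exactly $B$ when $v$ is even, and exactly $A$ when $v$ is odd; and
- for all $a\in A$ and $b\in B$, any two vertices within distance 2 of $v$ with colors in $\{a,b\}$ are joined by an $\{a,b\}$-colored path within distance 3 of $v$.

A vertex is regular for at most one pattern. Let $I_P$ be the set of vertices that are not $P$-regular. Since $W_P\subseteq I_P$, both endpoints of every $P$-defect lie in $I_P^+$.

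Fix an integer $R\ge3000$. A set is *thin* if it is covered by a family of finite sets such that, for every walk of $R$ steps, the members $U$ that meet the walk satisfy

$$\sum_U(\operatorname{diam}U+1)\le R/100. \tag{4}$$

A box $Q$ is *$P$-ordered* if $I_P^+\cap Q$ is thin, and *ordered* if this holds for some $P$. Being ordered depends only on the colors in $Q^{+4}$. It passes to sub-boxes and is preserved by color permutations.

Cut each coordinate axis into intervals with lengths between $R$ and $2R$. Products of these intervals are *blocks*. The blocks form a lattice or a torus, in which two blocks are adjacent if they share a face. *Block distance* means $\ell_\infty$ distance in this lattice.

Let $Q_j(x)$ be the union of the blocks within block distance $j$ of $x$. A path that starts in $Q_j(x)$ and leaves $Q_{j+1}(x)$ contains a path of diameter at least $R$ inside $Q_{j+1}(x)$. Set

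$$r=k^2,\quad j_1=r+1,\quad j_2=j_1+6r+1,\quad j_3=j_2+7,\quad J=j_3+1.$$

A block $x$ is *good with phase $P$* if $Q_{j_1}(x)$ is $P$-ordered. It is *bad* if there is no such $P$. Two blocks are *linked* if their block distance is at most $J$. A cluster is *large* if its diameter is at least $2R$, and *small* otherwise.

**Lemma 8**

(a) *A union of two thin sets contains no connected set of diameter at least $R$.*

(b) *If $x$ and $y$ are good and $Q_{j_1}(x)$ meets $Q_{j_1}(y)$, their phases agree.*

(c) *If $Q_{j+5}(x)$ is ordered, then for each $\alpha$ at most one large $\alpha$-cluster meets $Q_j(x)$.*

**Proof:** (a) Suppose it does, and take two points of the connected set at distance at least $R$. Join them by a chain of distinct covering sets, each meeting or adjacent to the next. Following geodesics gives a walk that spends at most $\operatorname{diam}U+1$ steps getting from a point of $U$ to the next set. The sets met in its first $R$ steps have $\sum(\operatorname{diam}U+1)\ge R$, contradicting (4).

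(b) The two boxes share a block. By (a), that block contains a vertex that is regular for both phases.

(c) Let the box be $P$-ordered. By (a), Lemma 4 applies to $Y=I_P\cap Q_{j+4}(x)$ with $\rho=R$. A large $\alpha$-cluster meeting $Q_j(x)$ contains a path of diameter at least $R$ in $Q_{j+1}(x)$. This path has a vertex outside $\hat Y$. That vertex is regular, so $\alpha$ has one color in each part of $P$.

By Lemma 4(b), any two such vertices are joined by a path of regular vertices. Each vertex of this path has an $\alpha$-colored neighbor. The second condition of regularity puts all these neighbors, and the two endpoints, in one cluster. ■

The key lemma says that a set which the chain rarely leaves has only small bad regions, however small its measure is.

**Lemma 9** *Let $k$ be even. There are $R$ and $C$ such that the following holds for large $L$. Let $\sigma,\sigma'$ be uniform on sets $\mathcal A,\mathcal A'$ with $\Phi(\mathcal A),\Phi(\mathcal A')\le\Phi$. Let $\mathcal B$ be the set of blocks that are bad for $\sigma$ or for $\sigma'$. With probability at least $1-2/n-n^C\Phi$, every linked component of $\mathcal B$ has at most $C\log n$ blocks.*

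We first deduce the main theorem from it.

**Proof of Theorem 1:**

Let $0<|\mathcal A|\le|\Omega|/2$ and $\Phi=\Phi(\mathcal A)$. By symmetry of the chain, $\Phi(\mathcal A^c)\le\Phi$. By (2), it suffices to obtain a contradiction from $\Phi<n^{-C'}$ for a large constant $C'$.

Consider a pair $(\sigma,\sigma')\in\mathcal A\times\mathcal A^c$ satisfying the conclusion of Lemma 9. The components of $\mathcal B^+$ in the block torus have size $O(\log n)$, so Lemma 4 applies to $\mathcal B$. By Lemma 8(b), the blocks outside $\hat{\mathcal B}$ have a common phase $P$ in $\sigma$ and a common phase $P'$ in $\sigma'$. Call the pair *nice* if $P=P'$.

Since $k$ is even, some color permutation takes $P'$ to $P$. By Lemma 7(a), all but a fraction $O(n^2\Phi)$ of the colorings in $\mathcal A^c$ stay in $\mathcal A^c$ under every color permutation. Hence

$$\#\{\text{nice pairs}\}\ge\frac{|\mathcal A||\mathcal A^c|}{2\,k!}\ge\frac{|\mathcal A||\Omega|}{4\,k!}. \tag{5}$$

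Fix a nice pair. Partition the vertices into the components $X_1,X_2,\dots$ of the graph formed by the edges that are $P$-defects in $\sigma$ or in $\sigma'$. List them by their first vertices in a fixed ordering. A component that meets a block $x\notin\hat{\mathcal B}$ stays inside $Q_1(x)$, by Lemma 8(a). Any other component lies in a single hull, by Lemma 4(a). In both cases it lies in the hull of a connected set of $O(\log n)$ blocks.

A *layer* is a hyperplane on which the first coordinate is constant. Let $\mathcal U$ be the family of all intersections of three consecutive layers with such a hull. Then $|\mathcal U|=n^{O(1)}$. Each member has $O(\log n)$ vertices, because a set and its hull have the same projection along the first coordinate.

We now transform $(\sigma,\sigma')$ into $(\sigma',\sigma)$, one component at a time. For $X_i$, let $t$ run from two below its lowest layer to one above its highest layer. At stage $(i,t)$ define a pair $(\xi,\xi')$ as follows.

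- Exchange $\sigma$ and $\sigma'$ on $X_1,\dots,X_{i-1}$ and on the part of $X_i$ below layer $t$.
- In both colorings, give each vertex of $X_i$ in layers $t$ and $t+1$ the first non-violating color that differs from the color of its neighbor in $X_i$ outside these two layers, if it has one.

There is at most one such neighbor, and there are $k/2\ge2$ colors to choose from. Both colorings are proper, since every edge between different components has non-violating endpoints.

The coloring $\xi$ moves from $\sigma\in\mathcal A$ to $\sigma'\notin\mathcal A$, and each step changes it only within a member of $\mathcal U$. So at some stage $\xi$ lies in the set $\partial\mathcal A$ of colorings in $\mathcal A$ that can leave $\mathcal A$ by such a change. Lemma 7(b) gives $|\partial\mathcal A|\le n^{O(1)}\Phi|\mathcal A|$.

The original pair can be recovered from $(\xi,\xi')$ together with $P$, $i$, $t$, a set $U\in\mathcal U$ containing the recolored vertices, and the original colors on $U$. Indeed, these give the unordered pair $\{\sigma(v),\sigma'(v)\}$ at every vertex. That determines the components, and hence the exchanged vertices. The extra data take $n^{O(1)}$ values.

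So there are at most $n^{O(1)}\Phi|\mathcal A||\Omega|$ nice pairs, with an exponent independent of $C'$. This contradicts (5) when $C'$ is large. ■

To prove Lemma 9 we need a form of order that survives several rounds. A *small move at $x$* is specified by a pair $\alpha$, a union $S$ of blocks of $Q_{j_2+2}(x)$, and a sign. Among the small $\alpha$-clusters that meet $Q_{j_2}(x)$, it flips those that meet $S$ if the sign is $+$, and those that do not if the sign is $-$. Small moves are involutions, and their number does not depend on $R$.

Call $x$ *robust* if $Q_{j_2}(x)$ is ordered after every sequence of at most $r$ small moves at $x$, including the empty sequence. This depends only on the colors in $Q_{j_2+3}(x)$. The following equilibrium estimate is proved in Section 5.

**Lemma 10** *Let $k$ have either parity, let $\delta>0$, and let $R$ be sufficiently large. For every domain $\Lambda$, pattern $P$, and set $K$ of blocks with $Q_{j_3}(x)\subseteq\Lambda$ for all $x\in K$,*

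$$\mu_{\Lambda,P}(\text{no block of $K$ is robust})\le\delta^{|K|}.$$

**Proof of Lemma 9:**

The *shell* of a set $K$ of blocks consists of the blocks at block distance exactly $J$ from $K$. Given an integer $M\ge2$, a *witness at the block $z$* for a coloring is a set $K\ni z$ such that:

- $K$ is connected by links, has at least $M$ blocks, and lies within block distance $2MJ$ of $z$;
- at least half of the blocks of $K$ are bad; and
- at most $R^{-d}|K|$ blocks of its shell are bad.

**Claim 11** *There is $R$ such that the following holds for every $M\ge2$ and all large $L$. Let $\nu$ be uniform on $\mathcal A$, with $\Phi(\mathcal A)\le\Phi$. If $z_1,\dots,z_m$ have pairwise block distances greater than $7MJ$, then*

$$\nu(\text{there is a witness at every }z_i)\le2^{-Mm}+C_M^m\,n^2\Phi,$$

*where $C_M$ depends only on $k$, $d$ and $M$.*

Take $R$ from the claim. Choose $M$ so large that

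$$(1+R^{-d})^M>(4MJ+1)^d\qquad\text{and}\qquad 4e^2(16MJ+1)^{2d}\,2^{-M}\le\tfrac14.$$

Let $m=\lceil\log_2n\rceil$, and suppose some linked component of $\mathcal B$ has more than $2m(14MJ+1)^d$ blocks.

For $z$ in this component, let $K_t$ be the set of its blocks reachable from $z$ by at most $t$ links within $\mathcal B$. Since $|K_{2M}|\le(4MJ+1)^d$, some $t\in[M,2M)$ satisfies $|K_{t+1}|\le(1+R^{-d})|K_t|$. Every block of $\mathcal B$ in the shell of $K_t$ lies in $K_{t+1}\setminus K_t$. So $K_t$ is a witness at $z$ for $\sigma$ or for $\sigma'$.

We can greedily choose $2m$ blocks in the component so that each, after the first, is at block distance more than $7MJ$ and at most $8MJ$ from the set of earlier ones. At least $m$ of them have witnesses for the same coloring. A union bound and Claim 11 show that this has probability at most

$$n\big(e(16MJ+1)^d\big)^{2m}\,2^{2m+1}\big(2^{-Mm}+C_M^mn^2\Phi\big)\le\frac2n+n^C\Phi.$$

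■

**Proof of Claim 11:**

Let $K_i$ be a witness for $\sigma$ at $z_i$, let $K_i'$ be its set of bad blocks, and put $D_i=Q_{3MJ}(z_i)$. The boxes $D_i$ are disjoint and non-adjacent. We operate on all the shells at once, in two stages.

**Stage i (alignment).** Go through the $k^2/4$ pairs $(a,b)\in A_0\times B_0$ in a fixed order. We maintain the following invariant after $t$ rounds: for each good shell block $y$, the current coloring on $Q_{j_1-t}(y)$ is obtained from $\sigma$ by a color permutation that depends only on the original phase of $y$. The image of that phase under the permutation is the *current phase* of $y$.

In round $t$, with pair $(a,b)$, call $y$ *reversed* if its current phase $(A,B)$ has $b\in A$ and $a\in B$. Apply the $\{a,b\}$-round whose anchor is the union of $Q_{j_1-t}(y)$ over all reversed $y$. This interchanges $a$ and $b$ throughout these boxes.

We must check that nothing changes in $Q_{j_1-t}(y')$ when $y'$ is a good shell block that is not reversed. Otherwise, an $\{a,b\}$-cluster joins this box to the box of a reversed $y$. The original phases of $y$ and $y'$ differ, so $Q_{j_1}(y)$ and $Q_{j_1}(y')$ are disjoint by Lemma 8(b).

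The cluster therefore contains a path of diameter at least $R$ in each of $Q_{j_1-t+1}(y)$ and $Q_{j_1-t+1}(y')$. By the invariant and Lemma 8(a), each path has an edge that is not a defect for the current phase there. The edge near $y$ shows that the cluster has $b$ on its even vertices and $a$ on its odd vertices. The edge near $y'$ then shows that $y'$ is reversed, a contradiction.

A color that is on its $P_0$ side is never moved again. So at the end no current phase has both a color of $B_0$ on the even side and a color of $A_0$ on the odd side. As $k$ is even, every current phase is now $P_0$.

**Stage ii (repair).** Repair the union of the boxes $Q_1(y)$ over all bad shell blocks $y$. Call the resulting coloring $\sigma^*$. The two stages use at most $r$ rounds.

We show that $\sigma^*$ belongs to the event

$$E=\{\text{for all $i$ and all $x\in K_i'$: }\ Q_{j_3}(x)\subseteq\Lambda(D_i,P_0)\text{ and $x$ is not robust}\}.$$

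A path from $Q_{j_3}(x)$ to $D_i^c$ passes through a shell block $y$ and then leaves $Q_1(y)$. If $y$ was bad, $Q_1(y)$ now contains no violations. If $y$ was good, the $P_0$-defects inside $Q_1(y)$ lay in a thin set after Stage i, and Stage ii created none. Either way the path cannot consist of $P_0$-defects. This proves the inclusion.

Now suppose that $x\in K_i'$ is robust in $\sigma^*$. Undo the rounds one at a time, obtaining $\sigma_0=\sigma^*,\sigma_1,\dots$ and finally $\sigma$. Within $Q_{j_2+2}(x)$ each anchor is a union of blocks, since the anchors of Stage ii miss this box. We claim that, on $Q_{j_2-6t}(x)$, the coloring $\sigma_t$ is obtained from $\sigma^*$ by $t$ small moves at $x$ and a color permutation.

Assume this for $t$. By robustness, $Q_{j_2-6t-1}(x)$ is ordered in $\sigma_t$. Let $\alpha$ be the pair of the next round. By Lemma 8(c), at most one large $\alpha$-cluster meets $Q_{j_2-6t-6}(x)$. The small clusters meeting this box are determined by the colors in $Q_{j_2-6t}(x)$.

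If no large cluster meeting the box is flipped, the round acts on the box as a small move with sign $+$. Otherwise it acts as a small move with sign $-$, followed by the transposition of $\alpha$. Conjugating a small move by a color permutation gives another small move, so the claim holds for $t+1$.

Since $j_2-6r=j_1+1$, it follows that $Q_{j_1}(x)$ is ordered in $\sigma$. This contradicts $x\in K_i'$. Hence $\sigma^*\in E$.

It remains to count. The *record* of the surgery consists of the sets $K_i$ and $K_i'$, the phase or the label "bad" of each shell block, and the anchor in Stage ii. This anchor is a subset of a known set with at most

$$(6R)^dR^{-d}\sum_i|K_i|=6^d\sum_i|K_i|$$

vertices. So there are at most $C_1^{s_1+\dots+s_m}$ records with $|K_i|=s_i$, where $C_1$ depends on neither $R$ nor $M$. Choose $\delta=(4C_1)^{-2}$, and take $R$ from Lemma 10.

A record determines the event $E$, and a product $\phi$ of at most $r$ rounds with $\sigma^*=\phi\sigma$. By Lemmas 5 and 10, the $\mu$-probability of $E$ given any colors off $\bigcup_iD_i$ is at most $\delta^{\sum s_i/2}$. Since $\phi$ is a bijection, parts (a) and (c) of Lemma 7 give

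$$\nu(\phi\sigma\in E)\le\nu(E)+rk^2n^2\Phi\le\delta^{\sum s_i/2}+C_M^mn^2\Phi.$$

Summed over records, the first terms contribute at most $(\sum_{s\ge M}4^{-s})^m\le2^{-Mm}$. Each $s_i$ is at most $(4MJ+1)^d$, so summing the second terms only enlarges $C_M$. ■

## 5 Connections to Phase Transitions

We now derive Lemma 10 from Theorem 6, beginning with one box.

**Lemma 12** *For every domain $\Lambda$, pattern $P$ and box $Q$,*

$$\mu_{\Lambda,P}(Q\text{ is not $P$-ordered})\le|Q|e^{-R}.$$

**Proof:** Given $W=W_P$ and the colors on $W^+$, the remaining colors are independent and uniform among the non-violating ones. Replace the colors on $W^+$ by fresh colors of this kind. The result $\eta$ has independent uniform non-violating colors everywhere. If $Y$ is its set of irregular vertices, then

$$I_P^+\subseteq W^{+5}\cup Y^+.$$

Consider two vertices within distance 2 of a vertex $v$. They are joined through $v$ by a walk with at most five vertices, using at most four coordinate directions. Shifting this walk by one step in each unused direction gives at least $d-4$ disjoint copies. For $a\in A$ and $b\in B$, each copy is $\{a,b\}$-colored in $\eta$ with probability at least $k^{-5}$. Therefore, by (1),

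$$p:=\Pr[v\in Y]\le ke^{-2d/k}+k^2(2d+1)^4e^{-(d-4)/k^5}\le e^{-\sqrt d/2}.$$

The events $v\in Y$ are independent for vertices at pairwise distances at least 7. Let $Y_0$ be a maximal subset of $Y$ with this separation.

Cover $I_P^+$ by the balls of radius 7 around $Y_0$ and the sets $U^{+5}$, where $U$ ranges over the 2-connected components of $W_P\cup Z_P^c$. Intersect all these sets with $Q$. If (4) fails, it fails for a walk that meets $Q$, and then one of the following holds.

- The components $U$ within distance 5 of the walk have $\sum(\operatorname{diam}U+2)\ge R/1200$.
- At least $R/3000$ points of $Y_0$ lie within distance 7 of the walk.

Either event is certified by a set $V$ of at most $R$ vertices within distance 7 of the walk. In the first case we take one vertex from each of sufficiently many components. There are at most $|Q|d^{O(R)}$ choices of the walk and of $V$, with an absolute implied constant. By Theorem 6(b), the total probability is at most

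$$|Q|\,d^{O(R)}\big(2^Re^{-\lambda R/1200}+p^{R/3000}\big).$$

When $C_0$ is large, (1) gives $\lambda\ge\sqrt d$, and this bound is at most $|Q|e^{-R}$. ■

**Proof of Lemma 10:**

If a domain $\Lambda'$ contains $Q_{j_2+3}(x)$, every small move at $x$ preserves $\mu_{\Lambda',P'}$. The number of sequences of at most $r$ small moves does not depend on $R$. So Lemma 12 gives

$$\mu_{\Lambda',P'}(x\text{ is not robust})\le CR^de^{-R}. \tag{6}$$

By keeping at least a fraction $(4j_3+1)^{-d}$ of $K$, we may assume that the boxes $Q_{j_3}(x)$ are disjoint. Call $x$ *rough* if $Z_*^{+5}\cap Q_{j_3}(x)$ contains a path of diameter at least $R$.

Suppose $m$ specified blocks are rough, and let $V$ contain one vertex from each of their paths. The components of $Z_*^{+5}$ that meet $V$ have at least $mR$ vertices. Hence they contain at least $mR/(2d+1)^5$ vertices of $Z_*$. By Theorem 6(a) and a union bound over $V$, this has probability at most $(CR^de^{-cR})^m$.

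Suppose instead that $x$ is not rough, and put $D=Q_{j_3-3}(x)$. Lemma 4 applies to $Y=Z_*\cap Q_{j_3-1}(x)$ with $\rho=R$. The vertices of $D\setminus\hat Y$, together with their neighbors, lie in one component of the complement of $Z_*$. By (3), there is a pattern $P'$ that none of them violates.

Every path of $P'$-defects in $D$ therefore lies in $\hat Y$ and has diameter less than $R$. Consequently

$$\Lambda(D,P')\supseteq Q_{j_3-4}(x)=Q_{j_2+3}(x).$$

Apply Lemma 5 and (6) in each box, with a union bound over the patterns. The probability that $m$ specified blocks are neither rough nor robust is at most $(2^kCR^de^{-R})^m$.

If no block of $K$ is robust, one of these two cases applies to at least half of $K$. The probability is thus at most $2^{|K|+1}\epsilon_R^{|K|/2}$, where $\epsilon_R\to0$ as $R\to\infty$. ■

## 6 Odd $k$ and Comparison with Glauber Dynamics

Let $\Omega_P$ be the set of colorings of the torus in which more than $3n/4$ vertices are $P$-regular. These sets are disjoint. They have equal measure, by color permutations and translation. Let $\Omega_0$ be the complement of their union.

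**Lemma 13** *For either parity of $k$, there are $c>0$ and an even $L_0$ such that $\mu(\Omega_0)\le\exp(-cL^{d-1})$ for all large multiples $L$ of $L_0$.*

**Proof of Theorems 2 and 3:**

Suppose that $2^{-k-1}\le\mu(\mathcal A)\le1/2$, and that the chain can leave $\mathcal A$ only by entering $\Omega_0$. Started uniformly in $\mathcal A$, it has left by time $t$ with probability at most $t\mu(\Omega_0)/\mu(\mathcal A)$. So its mixing time is at least $c/\mu(\Omega_0)$. It remains to find such a set $\mathcal A$.

Let $\sigma\in\Omega_P$ and $\sigma'\in\Omega_{P'}$, where $P=(A,B)$ and $P'=(A',B')$. More than $n/2$ vertices are both $P$-regular in $\sigma$ and $P'$-regular in $\sigma'$.

If $P\ne P'$, each such vertex has a neighbor where the two colorings differ. So they differ at more than $n/(4d)$ vertices. Taking $\mathcal A=\Omega_P$ proves Theorem 3.

Now suppose $\sigma'$ arises from $\sigma$ by flipping $\alpha$-clusters. The common regular vertices include an even one and an odd one. Their neighborhoods show that $A\setminus\alpha=A'\setminus\alpha$, that $A$ meets $\alpha$ exactly when $A'$ does, and that $B$ meets $\alpha$ exactly when $B'$ does. Hence $|A|=|A'|$.

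For odd $k$, take $\mathcal A$ to be the union of the sets $\Omega_P$ with $|A|<|B|$. This proves Theorem 2. ■

**Proof of Lemma 13:**

Use blocks of side exactly $R$, and put $\ell=(2j_1+3)R$ and $L_0=2\ell$. We first show that for any $\epsilon>0$, if $R$ is large and then $L$ is large,

$$\mu(\text{all blocks of $K$ are bad})\le\epsilon^{|K|}\quad\text{for every }K. \tag{7}$$

Let $F$ be the event that $[4,\ell-4]^d$ is not ordered. It depends only on the cube $[0,\ell]^d$ and is invariant under the reflections of that cube. If the central block is bad, $F$ occurs. If $F$ occurs, the central block is not robust.

Tile the torus with translates of the cube that share faces. The measure $\mu$ is reflection positive through hyperplanes of vertices, since it has a symmetric nearest-neighbor interaction. The chessboard estimate [7, 2] says that $F$ occurs in $s$ specified tiles with probability at most $\zeta^s$, where

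$$\zeta=\mu(F\text{ occurs in every tile})^{(\ell/L)^d}.$$

Every block is central in one of $(2j_1+3)^d$ shifted tilings. So (7) follows if $\zeta$ can be made arbitrarily small.

Let $h$ be the limit of $|Q|^{-1}$ times the logarithm of the number of proper colorings of a cube $Q$. It exists by subadditivity. Choose the most frequent boundary coloring of $[0,L/2]^d$, and fill the $2^d$ reflected copies of this cube independently. This shows that

$$|\Omega|\ge e^{(h-o(1))n}.$$

Let $N$ be the number of colorings of $[0,L]^d$ in which $F$ occurs in every tile. Choose the most frequent boundary coloring among them. Reflection gives at least $(Ne^{-O(L^{d-1})})^{s^d}$ colorings of $Q=[0,sL]^d$ in which $F$ occurs in every tile.

Each of these extends to $\mathbb Z^d$ so that a fixed pattern is obeyed beyond distance $O(L)$ from $Q$.

- For $k\ge4$, a vertex outside $Q$ has at most one neighbor in $Q$. So it can be given a non-violating color different from that neighbor's color.
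- For $k=3$, first extend the coloring by further reflections. Write it as $f\bmod3$, where $f$ changes by $\pm1$ along edges and $f(0)\in\{0,2,4\}$. On the boundaries of the copies, $f$ repeats by reflection, so $|f|\le2dL+4$ everywhere. Let $u(v)$ be the least integer with the parity of $v$ that is at least $\max(0,2dL+4-\operatorname{dist}(v,Q))$. Then $\max(-u,\min(u,f))\bmod3$ is a proper extension that obeys $(\{0\},\{1,2\})$ far from $Q$.

Apply Lemma 10 to the central blocks of the tiles of $Q$, in a cube of side $sL+O(L)$. Letting $s\to\infty$ gives

$$N\le\delta^{(L/\ell)^d}e^{hn+O(L^{d-1})}.$$

Thus $\zeta\le2\delta$ for large $L$, which proves (7).

Let $m=L/R$ be the side of the block torus. Fix two coordinate directions, and partition the block torus into two-dimensional slices in those directions. For each 3-connected component $U$ of bad blocks within a slice, put $x_U=\min(|U|,m)^2$. Let $X$ be the sum of $x_U$ over all components in all slices.

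In each slice, all but at most $400\sum_Ux_U$ blocks are good with a common phase. This is trivial if some $|U|>m/20$. Otherwise it follows from Lemmas 4 and 8(b), since the hull of $U^+$ has at most $9|U|^2$ blocks.

Write $e^{X/m}=\prod_U\big(1+(e^{x_U/m}-1)\big)$ and expand the product. Using (7) and the bound $e^{x_U/m}-1\le|U|^2e^{|U|}/m$, we get

$$E[e^{X/m}]\le\exp\Big(m^{d-1}\sum_{s\ge1}s^2(24e^2\epsilon)^s\Big).$$

Take $\epsilon$ small. By Markov's inequality, except with probability $\exp(-cL^{d-1})$, we have $400X\le m^d/(20d)$ for every pair of directions.

On this event, pick a uniform block and resample one of its coordinates. With probability at least $1-1/(10d)$, the two blocks are good with the same phase. Resampling all $d$ coordinates in turn shows that two independent uniform blocks share a phase with probability at least $0.9$.

Hence some phase $P$ occupies at least $90\%$ of the blocks. Applying (4) to straight walks shows that at least $99\%$ of the vertices in each of these blocks are $P$-regular. So the coloring lies in $\Omega_P$. ■

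## 7 Conclusions

Vigoda [21] showed that $O(n\log n)$ mixing of the flip dynamics under all boundary conditions forces the disordered phase, for $k\ge2d+1$. Theorem 1 shows that, with clusters of unbounded size and periodic boundary conditions, polynomial mixing is possible deep inside the ordered phase. In a fixed high dimension, the WSK algorithm is slow for $k=3$, fast for $k=4$, slow for $k=5$, and so on throughout the range (1).

The exponent in Theorem 1 is very large, and we have not tried to optimize it. Our argument does not cover cubes with free boundary. Condition (1) is used only to obtain Lemma 10, so the dichotomy holds for any $k\ge3$ and $d\ge2$ for which that equilibrium estimate can be proved. It would be interesting to know how close to $2d$ the number of colors can be taken.
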